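# On a Projector-Relaxed ASOR-like Iteration Method and the Deterministic Complexity of Absolute Value Equations with ‖A⁻¹‖ < 1

Claude

*Autonomous unpublished manuscript*

**Abstract:** For the absolute value equation (AVE) $Ax-|x|=b$ with $\|A^{-1}\|<1$, we replace the relaxation parameter of the alternative SOR-like iteration by an orthogonal projector. The resulting method has no parameter. Its $k$-th step needs one solve with $A$, one solve with $A^\top$, and the fixed point of a known contraction in $k$ variables. From any starting point, $k$ steps multiply the fixed point residual by at most $\prod_{j\le k}\sigma_j/(1-\sigma_j)$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $A^{-1}$. We then fix any bounds $1>s_1\ge s_2\ge\cdots>0$ and consider matrices of unrestricted order with $\sigma_j\le s_j$. The least worst-case relative error of a deterministic method using $k$ solves and $k$ transposed solves is $s_1\cdots s_k\,e^{o(k)}$, and the new method attains this rate. This remains true if each solve may use a new Newton matrix $A-D$, with $D$ diagonal and $\|D\|\le1$. Complexity is measured by the number of solves, in exact arithmetic.

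**Keywords:** absolute value equations; SOR-like method; singular values; superlinear convergence; lower complexity bound

**MSC:** 65F10; 65H10; 65Y20; 90C33

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) is
$$Ax-|x|=b, \tag{1}$$
where the absolute value acts on each entry. It is an instance of an equation studied by Rohn [1], it is closely tied to the linear complementarity problem, and it is NP-hard in general [2]. Most iterative methods are analyzed under the following condition.

**Lemma 1** ([3])**.** *If $A$ is nonsingular and $\nu:=\|A^{-1}\|<1$, then the AVE (1) has exactly one solution $x^*$ for each $b$.*

Available methods include the generalized Newton method [4,5], the Picard iteration [6], Douglas–Rachford splitting [7] and sign-flipping methods [8]. The SOR-like method of Ke and Ma [9] is attractive because it factors only $A$, whereas Newton's method meets a new matrix at each step. Its parameter was studied in [10,11]. Zhang, Yu and Yuan [12] wrote (1) in the alternative block form $Ay-|x|=b$, $x-y=0$, and obtained the following scheme.

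> **Algorithm 1** ([12]). (The ASOR-like iteration method)
>
> Choose $\omega>0$ and $x^0,y^0\in\mathbb R^n$. For $k=0,1,\dots$, set
> $$\begin{cases}y^{k+1}=(1-\omega)y^k+\omega A^{-1}(|x^k|+b),\\ x^{k+1}=(1-\omega)x^k+\omega y^{k+1}.\end{cases}\tag{2}$$

They leave two problems open: an efficient method for large systems, and a better understanding of the optimal parameter. For the SOR-like method, Liu et al. [13] later derived a convergence bound that is smallest at $\omega=1$, where it gives the Picard factor $\nu$. Yet the experiments in [12] suggest that $\nu$ does not determine the difficulty of the problem. With the best experimental parameter, Algorithm 1 takes 15–34 steps when $\mathrm{cond}(A)<4$ and only 6–10 steps when $\mathrm{cond}(A)>100$, over similar ranges of $\nu$ [12, Tables 1 and 3].

This leads us to ask how fast the AVE can be solved when all singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $A^{-1}$ are taken into account, and how much is lost by factoring only $A$. Our results are as follows.

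1. We relax the equation $x-y=0$ by an orthogonal projector instead of a scalar. If $\nu<1$, the residuals $r^k=A^{-1}(|x^k|+b)-x^k$ of the resulting method satisfy
$$\|r^k\|\le\|r^0\|\prod_{j=1}^k\frac{\sigma_j}{1-\sigma_j}\tag{3}$$
for every $b$ and $x^0$ (Theorem 2). No symmetry of $A$ or nondegeneracy of $x^*$ is needed.

2. Fix any sequence $1>s_1\ge s_2\ge\cdots>0$. Over matrices of all orders with $\sigma_j\le s_j$, the best worst-case relative error after $k$ solves and $k$ transposed solves is $s_1\cdots s_k\,e^{o(k)}$ (Theorem 6). The lower bound covers all deterministic methods, even those that solve with a different Newton matrix each time. Our method attains this rate with one factorization and without knowing the $s_j$.

3. The optimal factor per step is thus asymptotically the geometric mean of the leading $s_j$. In the worst case, a fixed scalar $\omega$ does no better than their maximum. For $s_1\le1/4$, the generalized Newton method does no better than a constant times their arithmetic mean (Section 5).

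4. Up to a factor $C^k$ with $C$ depending on $A$, the product bound extends to every nonsingular $A$ for which (1) is uniquely solvable for all $b$ (Theorem 4). In that generality the reduced problems may be expensive.

The closest earlier result concerns linear equations. Moret [14] proved that GMRES for $(I-B)x=c$ multiplies the residual by at most $\prod_{j\le k}\sigma_j(B)\,\sigma_j((I-B)^{-1})$; see also [15]. In terms of the singular values of $B$ alone, this gives the product in (3). We borrow his use of a triangular determinant. The new difficulty is that the increments of $|x^k|$ are not the image of the residuals under a fixed linear map.

For linear problems our iterates are those of the full orthogonalization method [16]. Subspaces generated by residuals are used for bound-constrained least squares in [17], where Krylov behavior is established after an initial phase, and for smooth equations in [18]. Our use of transposed solves resembles the adjoint Broyden update [19]. Local mesh independence of semismooth Newton methods is proved in [20]. Our lower bound follows the resisting oracle principle [21], with a new construction to handle Newton matrices. We know of no earlier global bound of the form (3) for the AVE, and of no matching lower bound.

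Section 2 fixes notation and recalls some tools. Section 3 presents the method and its convergence, and Section 4 proves its optimality. Section 5 compares it with existing methods, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. The $j$-th largest singular value of $M$ is $\sigma_j(M)$. Throughout, $A$ is nonsingular and
$$B=A^{-1},\qquad \sigma_j=\sigma_j(B),\qquad \nu=\sigma_1,\qquad r(x)=B(|x|+b)-x,$$
with $\sigma_j=0$ for $j>n$. For all $x,x'\in\mathbb R^n$,
$$\big\||x|-|x'|\big\|\le\|x-x'\|,\qquad B(|x|-|x'|)=x-x'+r(x)-r(x').\tag{4}$$
In particular, if $\nu<1$, then
$$(1-\nu)\|x-x^*\|\le\|r(x)\|\le(1+\nu)\|x-x^*\|.\tag{5}$$

For $Y\in\mathbb R^{n\times k}$ with $k\le n$, let $\mathrm{vol}(Y)=\sqrt{\det(Y^\top Y)}$. This is the product of the singular values of $Y$.

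**Lemma 2.** *Let $Y=[y_1,\dots,y_k]$ and $M\in\mathbb R^{n\times n}$, and let $V\in\mathbb R^{n\times k}$ have orthonormal columns. Then:*

- *(a)* $|\det(V^\top Y)|\le\mathrm{vol}(Y)$;
- *(b)* $\mathrm{vol}(MY)\le\sigma_1(M)\cdots\sigma_k(M)\,\mathrm{vol}(Y)$;
- *(c)* $\mathrm{vol}(Y)\le\|y_1\|\cdots\|y_k\|$;
- *(d)* $\mathrm{vol}(Y)\le\exp(\|Y\|_*-k)$.

Parts (a) and (b) follow from Horn's product inequality for singular values [22], and (c) is Hadamard's inequality [23]. Part (d) follows by applying $t\le e^{t-1}$ to each singular value.

**Lemma 3** (Borsuk–Ulam [24])**.** *Every continuous odd map from the unit sphere of $\mathbb R^{d+1}$ to $\mathbb R^d$ has a zero.*

## 3. A Projector-Relaxed ASOR-like Iteration Method

We assume $\nu<1$ in this section, except in Theorem 4. In the system $Ay-|x|=b$, $x-y=0$, we enforce the first equation and relax the second by an orthogonal projector $Q_{k+1}$:
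$$\begin{cases}y^{k+1}=A^{-1}(|x^{k+1}|+b),\\ x^{k+1}=(I-Q_{k+1})x^k+Q_{k+1}y^{k+1}.\end{cases}\tag{6}$$
The range of $Q_{k+1}$ is the span of the previous defects $y^j-x^j$. Although (6) is implicit, finding $x^{k+1}$ requires only the low-rank matrix $Q_{k+1}A^{-1}$, which transposed solves provide.

> **Algorithm 2.** (The projector-relaxed ASOR-like iteration method)
>
> Choose $x^0\in\mathbb R^n$. For $k=0,1,\dots$:
>
> 1. Solve $Ay^k=|x^k|+b$ and put $r^k=y^k-x^k$. If $r^k=0$, stop.
> 2. Put $u_{k+1}=r^k/\|r^k\|$ and solve $A^\top z_{k+1}=u_{k+1}$. Let $U_{k+1}=[u_1,\dots,u_{k+1}]$ and $Z_{k+1}=[z_1,\dots,z_{k+1}]$.
> 3. Put $x^{k+1}=x^0+U_{k+1}t$, where $t\in\mathbb R^{k+1}$ solves
> $$t=Z_{k+1}^\top\big(|x^0+U_{k+1}t|+b\big)-U_{k+1}^\top x^0.\tag{7}$$

Computing $x^k$ takes $k$ solves with $A$ and $k$ solves with $A^\top$, all served by one factorization.

Let $\mathcal U_k$ be the range of $U_k$, and let $Q_k=U_kU_k^\top$ and $Q_0=0$. If $U_{k+1}$ has orthonormal columns, then the right side of (7) is a contraction in $t$ with factor $\nu$, so $t$ exists and is unique. Equation (7) says that $U_{k+1}^\top r(x^{k+1})=0$, so the next column is orthogonal to the previous ones. By induction the algorithm is well defined, the $u_j$ are orthonormal, and
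$$x^k-x^0\in\mathcal U_k,\qquad Q_kr^k=0.\tag{8}$$
These relations imply (6). They also show that the algorithm stops at some $k\le n$, after which we set all iterates equal to $x^*$. We use the notation
$$e^k=x^*-x^k,\qquad \rho_k=\|r^k\|,\qquad \tau_k=\|(I-Q_k)e^0\|.$$

The first result says that the Picard rate is always retained.

**Theorem 1.** *Let $\nu<1$. As long as Algorithm 2 runs,*
$$\|e^k\|\le\frac{\tau_k}{\sqrt{1-\nu^2}}\le\frac{\nu^k}{\sqrt{1-\nu^2}}\|e^0\|.\tag{9}$$

**Proof.** By (4), $\|e^k-r^k\|\le\nu\|e^k\|$. By (8),
$$Q_k(e^k-r^k)=Q_ke^k,\qquad (I-Q_{k+1})(e^k-r^k)=(I-Q_{k+1})e^0,\qquad \|e^k\|^2=\|Q_ke^k\|^2+\tau_k^2.$$
Hence
$$\|Q_ke^k\|^2+\tau_{k+1}^2\le\nu^2\|e^k\|^2=\nu^2\|Q_ke^k\|^2+\nu^2\tau_k^2.$$
This gives both $\tau_{k+1}\le\nu\tau_k$ and $(1-\nu^2)\|e^k\|^2\le\tau_k^2$. □

**Theorem 2.** *Let $\nu<1$. For all $b$, $x^0$ and $k\ge1$, Algorithm 2 satisfies (3).*

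**Proof.** We may assume $\rho_0,\dots,\rho_k>0$. For $1\le j\le k$, put
$$h_j=\frac{x^j-x^{j-1}}{\rho_{j-1}}\in\mathcal U_j,\qquad d_j=\frac{|x^j|-|x^{j-1}|}{\rho_{j-1}},\qquad F=[d_1,\dots,d_k].$$
By (4),
$$Bd_j=h_j-u_j+\frac{\rho_j}{\rho_{j-1}}u_{j+1}.\tag{10}$$
Thus $[u_2,\dots,u_{k+1}]^\top BF$ is upper triangular with diagonal entries $\rho_j/\rho_{j-1}$. Lemma 2(a,b) yields
$$\frac{\rho_k}{\rho_0}\le\sigma_1\cdots\sigma_k\,\mathrm{vol}(F).\tag{11}$$

It remains to bound $\mathrm{vol}(F)$. Applying $Q_j$ to (10) gives $h_j=u_j+Q_jBd_j$. Since $\|d_j\|\le\|h_j\|$,
$$\|d_j\|^2\le\|u_j+Q_jBd_j\|^2=1+2z_j^\top d_j+\|Z_j^\top d_j\|^2.\tag{12}$$
Let $S=(Z_kZ_k^\top)^{1/2}$. Its nonzero eigenvalues $\mu_1\ge\dots\ge\mu_k$ are the singular values of $B^\top U_k$, so $0<\mu_j\le\sigma_j<1$. Define
$$H_0=S,\qquad H_j=S-Z_jZ_j^\top\quad(1\le j\le k).$$
Let $\mathcal Z$ be the range of $Z_k$. Each $H_j$ vanishes on $\mathcal Z^\perp$. Each is positive definite on $\mathcal Z$, because $H_j\succeq H_k=S-S^2$. We take inverses and determinants of the $H_j$ on $\mathcal Z$.

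Subtract $d_j^\top Sd_j$ from (12) and complete the square. Since $H_{j-1}=H_j+z_jz_j^\top$, we obtain
$$d_j^\top(I-S)d_j\le1+2z_j^\top d_j-d_j^\top H_jd_j\le1+z_j^\top H_j^{-1}z_j=\frac{\det H_{j-1}}{\det H_j}.\tag{13}$$
The product of the right sides telescopes. By Lemma 2(c),
$$\mathrm{vol}\big((I-S)^{1/2}F\big)^2\le\frac{\det H_0}{\det H_k}=\prod_{j=1}^k\frac1{1-\mu_j}.$$
The $k$ largest singular values of $(I-S)^{-1/2}$ are $(1-\mu_j)^{-1/2}$. Hence Lemma 2(b) gives
$$\mathrm{vol}(F)\le\prod_{j=1}^k\frac1{1-\mu_j}\le\prod_{j=1}^k\frac1{1-\sigma_j}.$$
Together with (11), this proves (3). □

The denominators in (3) are harmless if the singular values tend to zero, but they are wasteful otherwise. The next estimate covers both situations.

**Theorem 3.** *Let $1>s_1\ge\dots\ge s_k>0$, and suppose that $\sigma_j\le s_j$ for $j\le k$. Then Algorithm 2 satisfies*
$$\|e^k\|\le\frac{\exp(2\Lambda_k)}{(1-s_1)^{3/2}}\,s_1\cdots s_k\,\|e^0\|,\qquad \Lambda_k=\sum_{j=1}^k\frac{s_j-s_k}{1-s_j}.\tag{14}$$

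**Proof.** We may assume $e^k\ne0$. Then $k<n$, $\rho_0,\dots,\rho_k>0$, and $\tau_k>0$ by (9). Put $\theta=s_k$. For $1\le j\le k$, define
$$g_j=\frac{e^{j-1}-r^{j-1}}{\rho_{j-1}},\qquad w_j=(1-\theta^2)g_j-\theta^2u_j=\frac{(1-\theta^2)e^{j-1}-r^{j-1}}{\rho_{j-1}}.$$
We estimate the volume of $W=[w_1,\dots,w_k]$ from both sides.

*Lower estimate.* Let $q=(I-Q_k)e^0/\tau_k$, a unit vector orthogonal to $\mathcal U_k$. Then $q^\top\rho_0w_1=(1-\theta^2)\tau_k$. For $j\ge2$, the vector
$$\rho_{j-1}w_j-\rho_0w_1=(1-\theta^2)(x^0-x^{j-1})+r^0-r^{j-1}$$
lies in $\mathcal U_j$, and its component along $u_j$ is $-\rho_{j-1}$. Consider the matrix $[q,u_2,\dots,u_k]^\top[\rho_0w_1,\dots,\rho_{k-1}w_k]$. Subtracting its first column from the others shows that its determinant has modulus $(1-\theta^2)\tau_k\rho_1\cdots\rho_{k-1}$. By Lemma 2(a),
$$(1-\theta^2)\tau_k\le\rho_0\,\mathrm{vol}(W).\tag{15}$$

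*Upper estimate.* Let $T$ be the symmetric matrix whose eigenvectors are the left singular vectors of $B$, in order, with eigenvalues $s_1,\dots,s_k,\theta,\dots,\theta$. Then $\|T^{-1}B\|\le1$, and (4) gives
$$\|T^{-1}g_j\|\le\frac{\|e^{j-1}\|}{\rho_{j-1}}=\|g_j+u_j\|.\tag{16}$$
Define the commuting matrices
$$X=(T^2-\theta^2I)(I-T^2)^{-1},\qquad M=T(I+X)^{1/2}.$$
They satisfy $M^2=\theta^2I+X=(1-\theta^2)(T^{-2}-I)^{-1}$. The eigenvalues of $X$ are $\chi_j=(s_j^2-\theta^2)/(1-s_j^2)\ge0$ for $j\le k$, together with zeros.

Put $v_j=(1-\theta^2)M^{-1}g_j-Mu_j$, so that $w_j=Mv_j+Xu_j$. Expanding the square and using (16), we find
$$\|v_j\|^2=(1-\theta^2)\big(\|T^{-1}g_j\|^2-\|g_j+u_j\|^2\big)+1+u_j^\top Xu_j\le1+u_j^\top Xu_j.$$
Let $V=[v_1,\dots,v_k]$. Since the $u_j$ are orthonormal, $\|V\|_F^2\le k+\sum_j\chi_j$. Therefore
$$\|V\|_*\le\sqrt k\,\|V\|_F\le k+\frac12\sum_j\chi_j,\qquad \|M^{-1}XU_k\|_*\le\mathrm{tr}(M^{-1}X)\le\sum_j\frac{\chi_j}{s_j}.$$
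Now $W=M(V+M^{-1}XU_k)$, and the $k$ largest eigenvalues of $M$ are $s_j\sqrt{1+\chi_j}\le s_j\exp(\chi_j/2)$. Lemma 2(b,d) gives
$$\mathrm{vol}(W)\le s_1\cdots s_k\exp\Big(\sum_j\chi_j\big(1+s_j^{-1}\big)\Big)\le s_1\cdots s_k\exp(2\Lambda_k),\tag{17}$$
because
$$\chi_j\big(1+s_j^{-1}\big)=\frac{s_j^2-\theta^2}{s_j(1-s_j)}\le\frac{2(s_j-\theta)}{1-s_j}.$$
Combining (5), (9), (15) and (17) proves (14), since $(1+s_1)(1-s_1^2)^{-3/2}\le(1-s_1)^{-3/2}$. □

**Remark 1.** *The reduced equation need not be solved exactly.* Fix a tolerance $\varepsilon>0$ and a step limit $K$. Accept any $x^k\in x^0+\mathcal U_k$ whose residual in (7), which has norm $\|Q_kr^k\|$, is at most $(1-\nu)\varepsilon/(8K)$. Put $\rho_k=\|(I-Q_k)r^k\|$ and $u_{k+1}=(I-Q_k)r^k/\rho_k$, and stop when $\rho_k\le\varepsilon$. Up to stopping, and for $k\le K$,
$$\rho_k\le2\rho_0\prod_{j=1}^k\frac{\sigma_j}{1-\sigma_j}.$$
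Indeed, (10) acquires an extra term in $\mathcal U_j$ of norm at most $\beta=(1-\nu)/(4K)$, so (11) is unchanged. Also $\|d_j\|\le\|u_j+Q_jBd_j\|+\beta$, which implies $\|d_j\|\le2/(1-\nu)$. The right side of (12) therefore grows by at most $2\beta\|d_j\|\le1/K$. Each bound (13) grows by a factor of at most $1+1/K$, and the volume bound by at most $\sqrt e<2$.

One fixed point sweep on (7) costs $O(nk)$ operations, does not access $A$, and multiplies the residual of (7) by at most $\nu$.

**Remark 2.** Theorems 1–3 use no property of $|\cdot|$ other than the first inequality in (4). They therefore hold for $Ax-\phi(x)=b$ with any nonexpansive map $\phi$, for instance the absolute value associated with a second-order cone.

The determinant argument also works without the assumption $\nu<1$.

**Theorem 4.** *Let $A$ be nonsingular, and let the AVE (1) be uniquely solvable for every $b$. Put $\kappa=\max\{\|(I-BD)^{-1}\|:D=\mathrm{diag}(\pm1)\}$. Starting from any $x^0$, with $k+1$ solves with $A$, $k$ solves with $A^\top$ and no other information about $A$, one can find $\hat x$ such that*
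$$\|r(\hat x)\|\le(\sqrt2\,\kappa)^k\,\sigma_1\cdots\sigma_k\,\|r(x^0)\|.$$

**Proof.** The map $x\mapsto x-B|x|$ is a bijection that is linear on each orthant, so $\kappa$ is finite. Its inverse is linear, with norm at most $\kappa$, on each of finitely many closed convex cones covering $\mathbb R^n$. Hence
$$\|x-x'\|\le\kappa\|r(x)-r(x')\|\quad\text{for all }x,x'.\tag{18}$$

Assume $r(x^0)\ne0$. Start with $\hat x=x^0$, $m_0=\|r(x^0)\|$ and $u_1=r(x^0)/m_0$. At the start of step $j\ge1$ we will have $\hat x\in x^0+\mathcal U_j$, $r(\hat x)\in\mathcal U_j$ and $m_{j-1}=\|r(\hat x)\|$.

After computing $z_j$, we know the piecewise affine map $t\mapsto U_j^\top r(x^0+U_jt)$ on $\mathbb R^j$. Its image is closed, being a finite union of polyhedra. If the map is injective, its image is also open by invariance of domain, and hence equals $\mathbb R^j$. By enumerating sign patterns we can therefore find one of the following:

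- (a) a point $x\in x^0+\mathcal U_j$ with $Q_jr(x)=0$, in which case we put $x'=\hat x$;
- (b) distinct points $x,x'\in x^0+\mathcal U_j$ with $Q_jr(x)=Q_jr(x')$.

Put $d_j=|x|-|x'|$ and compute $g_j=(I-Q_j)Bd_j$.

In case (a), (4) gives $g_j=r(x)$. We stop with the solution $x$ if $g_j=0$, and we replace $\hat x$ by $x$ if $\|g_j\|<m_{j-1}$. Here $r(x)\perp r(x')$, so (18) gives $\|d_j\|\le\sqrt2\kappa\max\{\|g_j\|,m_{j-1}\}$.

In case (b), $g_j=r(x)-r(x')\ne0$, so $\|d_j\|\le\kappa\|g_j\|$, and we keep $\hat x$.

In both cases, with $m_j$ the new value of $\|r(\hat x)\|$,
$$\frac{m_j}{m_{j-1}}\le\sqrt2\,\kappa\,\frac{\|g_j\|}{\|d_j\|}.$$
Setting $u_{j+1}=g_j/\|g_j\|$ preserves the stated properties of $\hat x$. The matrix $[u_2,\dots,u_{k+1}]^\top B[d_1,\dots,d_k]$ is upper triangular with diagonal entries $\|g_j\|$. By Lemma 2(a–c), $\prod_j\|g_j\|/\|d_j\|\le\sigma_1\cdots\sigma_k$, and the result follows. □

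## 4. Optimality of the Projector-Relaxed Iteration Method

A *profile* is an infinite sequence $s$ with $1>s_1\ge s_2\ge\cdots>0$. Let $\mathcal A(s)$ be the set of nonsingular real matrices, of any order, with $\sigma_j(A^{-1})\le s_j$ for all $j$.

We consider deterministic methods that know $n$, $b$ and $s$, and that learn about $A$ through two kinds of requests:

- a *direct request* returns $Av$ or $(A-D)^{-1}v$;
- a *transposed request* returns $A^\top v$ or $(A^\top-D)^{-1}v$.

The vector $v$ and the diagonal matrix $D$ with $\|D\|\le1$ may depend arbitrarily on earlier answers. All other computation is free, and the output $\hat x$ is an arbitrary function of the data and the answers.

A *$k$-step method* makes at most $k$ direct requests, and a number of transposed requests that is bounded independently of the problem. Examples are $k$ steps of Algorithm 1, of Algorithm 2, or of the generalized Newton method. Define
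$$\mathcal E_k(s)=\inf_{k\text{-step methods}}\ \sup_{A\in\mathcal A(s),\ b\ne0}\frac{\|\hat x-x^*\|}{\|x^*\|}.$$

One solve with $A-D$ finds $x^*$ if $D$ holds the correct signs. A lower bound therefore needs directions that are coupled by the absolute value, but not by any of the matrices $D$ tried so far. The next lemma provides them.

**Lemma 4.** *Let $m\ge1$, $0<\eta<1$ and $L\ge m(2m+1)/\eta$. For any $f_1,\dots,f_m\in\mathbb R^L$ and $G_1,\dots,G_m\in\mathbb R^{L\times L}$, there are unit vectors $p,q\in\mathbb R^L$ such that*
$$f_i^\top p=f_i^\top q=q^\top G_ip=0\quad(1\le i\le m),\qquad q^\top|p|\ge1-\eta.$$

**Proof.** Let $\Pi$ be the orthogonal projector onto the span of the $f_i$. Let $J$ index its $2m+1$ smallest diagonal entries. Since $\mathrm{tr}\,\Pi\le m$, these entries sum to at most $\eta$. Hence $\big\|\Pi|p|\big\|^2\le\eta$ for every unit vector $p$ supported in $J$.

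The vector $w(p)=(I-\Pi)|p|$ is even in $p$. Thus
$$p\mapsto\big(f_i^\top p,\ w(p)^\top G_ip\big)_{i=1}^m$$
is a continuous odd map from the unit sphere of $\mathbb R^J$ to $\mathbb R^{2m}$. By Lemma 3 it has a zero $p$. Take $q=w(p)/\|w(p)\|$. Then $q\perp f_i$ for all $i$, and $q^\top|p|=\|w(p)\|\ge\sqrt{1-\eta}\ge1-\eta$. □

**Theorem 5.** *For every profile $s$ and every $k\ge1$,*
$$\mathcal E_k(s)\ge\sqrt{1-s_1^2}\;s_1\cdots s_k.$$

**Proof.** Fix a $k$-step method that makes fewer than $m$ requests in total. We may assume that exactly $k$ of them are direct. Fix $0<\eta<1/4$ and an integer $L$ as in Lemma 4. Put $n=(k+2)L$, and split the coordinates into blocks $0,1,\dots,k+1$ of length $L$. Choose $0<\delta<\eta s_n$ and put
$$a_0=s_{k+1}-\delta,\qquad a_j=s_j-\delta\quad(1\le j\le k).$$

*The matrices.* Let $b=q_0$ be a nonnegative unit vector supported in block $0$. For $1\le j\le k+1$ we will choose unit vectors $p_j,q_j$ supported in block $j$, with
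$$q_j^\top p_j=0,\qquad q_j^\top|p_j|\ge1-\eta.\tag{19}$$
Define
$$N=\sum_{j=0}^ka_j\,p_{j+1}q_j^\top,\qquad B=\delta I+N.$$
Then $N^2=0$, so $B$ has the inverse $A=2\delta^{-1}I-\delta^{-2}B$. The nonzero singular values of $N$ are $s_1-\delta,\dots,s_{k+1}-\delta$. Hence $\sigma_j(B)\le\sigma_j(N)+\delta\le s_j$ for all $j\le n$, and $A\in\mathcal A(s)$. The formula for $A$ shows that a product with $A$ or $A^\top$ is determined by the corresponding solve with $D=0$. We therefore need to treat only solves.

For a request $(D,v)$, put $R=(I-\delta D)^{-1}$ and $\gamma_j=q_j^\top DRp_j$. If $z=(A-D)^{-1}v$ and $y=Az$, then $y=Dz+v$ and $z=\delta y+Ny$. These relations give $y=Rv+DRNy$ and $z=\delta Rv+RNy$. The matrix $DRN$ maps each block into the next and annihilates the last, so its Neumann series is finite. We obtain
$$(A-D)^{-1}=\delta R+\sum_{0\le i\le j\le k}(a_i\cdots a_j)(\gamma_{i+1}\cdots\gamma_j)\,Rp_{j+1}q_i^\top R,\tag{20}$$
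where an empty product equals $1$.

*The answers.* Call the pair $(p_j,q_j)$ *hidden* from the request $(D,v)$ if
$$p_j^\top Rv=q_j^\top Rv=\gamma_j=0.$$
When the $t$-th direct request is made, choose pair $t$ so that it satisfies (19) and is hidden from all requests so far, including the current one. Lemma 4 allows this: take the restrictions of $Rv$ and $DR$ to block $t$ as the $f_i$ and $G_i$, and add one constraint with $G_i=I$. After the method stops, choose pair $k+1$ in the same way, hidden from all requests.

Consider a request that is answered when $t$ pairs have been chosen. We claim that all terms of (20) with $j\ge t$ contribute zero to the answer.

- For a direct request, the pairs $t,t+1,\dots$ are all hidden. If $i\ge t$, then $q_i^\top Rv=0$. If $i<t\le j$, the term contains the factor $\gamma_t=0$.
- For a transposed request, the pairs $t+1,t+2,\dots$ are all hidden, so $p_{j+1}^\top Rv=0$.

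The remaining terms involve only pairs already chosen. Thus each answer can be given when it is requested, and it is correct for the final matrix $A_+$. Replacing $p_{k+1}$ by $-p_{k+1}$ gives a second matrix $A_-\in\mathcal A(s)$ with the same answers. The method returns the same $\hat x$ for both.

*The solutions.* Let $x_{(j)}$ denote block $j$ of the solution $x^*_\pm$ for $A_\pm$. The equation $x=B(|x|+b)$ reads
$$x-\delta|x|=\delta b+\sum_{j=0}^{k-1}\xi_jp_{j+1}\pm\xi_kp_{k+1},\qquad \xi_j=a_jq_j^\top(|x|+b).\tag{21}$$
It determines the blocks one after another, so $\xi_0,\dots,\xi_k$ do not depend on the sign. For block $0$ we have $x_{(0)}=\delta b/(1-\delta)$ and $\xi_0=a_0/(1-\delta)$. Thus $\|x_{(0)}\|\le\eta\xi_0/(1-\eta)$.

If $\xi_{j-1}>0$, then (21) gives $\|x_{(j)}\|\le\xi_{j-1}/(1-\delta)$. For $j\le k$ it also gives
$$\|x_{(j)}-\xi_{j-1}p_j\|=\delta\|x_{(j)}\|\le2\eta\,\xi_{j-1}.$$
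By (4) and (19), $q_j^\top|x_{(j)}|\ge(1-3\eta)\xi_{j-1}$. Since $(1-\eta)s_j\le a_j\le(1-\delta)s_j$, induction shows that
$$0<(1-4\eta)s_j\,\xi_{j-1}\le\xi_j\le s_j\,\xi_{j-1}\qquad(1\le j\le k).$$
It follows that
$$\|x_\pm^*\|\le\frac{\xi_0}{1-\eta}\Big(\eta^2+\frac1{1-s_1^2}\Big)^{1/2}.$$
Subtracting the two versions of (21) gives $\|x_+^*-x_-^*\|\ge2\xi_k/(1+\eta)$. For one of the two matrices, the relative error of $\hat x$ is therefore at least
$$\frac{1-\eta}{1+\eta}\,(1-4\eta)^k\Big(\eta^2+\frac1{1-s_1^2}\Big)^{-1/2}s_1\cdots s_k.$$
Letting $\eta\to0$ completes the proof. □

We can now state the main result.

**Theorem 6.** *Let $s$ be a profile with limit $s_\infty$, and put $P_k=s_1\cdots s_k$. For all $k\ge1$,*
$$\sqrt{1-s_1^2}\;P_k\le\mathcal E_k(s)\le\frac{\exp(2\Lambda_k)}{(1-s_1)^{3/2}}\,P_k,\tag{22}$$
*and Algorithm 2 with $x^0=0$ achieves the upper bound. Consequently:*

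- *(a) $\mathcal E_k(s)=P_k\,e^{o(k)}$ as $k\to\infty$.*
- *(b) If $\sum_j(s_j-s_\infty)<\infty$, then $\mathcal E_k(s)/P_k$ lies between two positive constants that depend only on $s$.*
- *(c) Let $K(\varepsilon)=\min\{k:P_k\le\varepsilon\}$. As $\varepsilon\to0$, a deterministic method needs at least $(1-o(1))K(\varepsilon)$ steps to guarantee relative error $\varepsilon$ on $\mathcal A(s)$, and Algorithm 2 needs at most $(1+o(1))K(\varepsilon)$.*

**Proof.** Theorems 3 and 5 give (22). Moreover,
$$0\le\Lambda_k\le\frac1{1-s_1}\sum_{j\le k}(s_j-s_\infty).$$
The right side is $o(k)$, and it is bounded under the hypothesis of (b). This proves (a) and (b).

For (c), write $K=K(\varepsilon)$, which tends to infinity, and fix $0<\alpha<1$. If $k=\lceil(1+\alpha)K\rceil$, then $P_k\le s_1^{\alpha K}\varepsilon$. If $k<(1-\alpha)K$, then $P_k\ge s_1^{1-\alpha K}\varepsilon$. For small $\varepsilon$, the upper bound in (22) is below $\varepsilon$ in the first case, and the lower bound exceeds $\varepsilon$ in the second. □

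**Remark 3.** Algorithm 2 uses only $D=0$ and $k$ transposed requests. Theorem 6 is therefore unchanged if competing methods are restricted in either way. In this worst-case sense, factoring new Newton matrices does not reduce the leading-order number of steps. If transposed requests are counted as well, Algorithm 2 is within a factor $2+o(1)$ of optimal.

## 5. Comparisons and Examples

The three examples below are worked out analytically. We report no numerical experiments.

**Example 1.** *With a fixed $\omega$, Algorithm 1 cannot improve on the factor $s_1$ over $\mathcal A(s)$.*

Take $n=1$ and $x^*=1$. Let $A^{-1}=s_1$ if $\omega\le1$, and $A^{-1}=-s_1$ if $\omega>1$. Near the solution, (2) is affine. With $\varphi=|1-\omega|$, its iteration matrix has trace $\pm(2\varphi+\omega^2s_1)$ and determinant $\varphi^2$. Its spectral radius is the larger root of
$$(\lambda-\varphi)^2-\omega^2s_1\lambda=0.$$
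This root is at least $\varphi$. If $\varphi<s_1$, the polynomial is nonpositive at $\lambda=s_1$, because $0<s_1-\varphi\le s_1(1-\varphi)\le\omega s_1$. So the spectral radius is always at least $s_1$.

**Example 2.** *Consider the convection–diffusion problem*
$$-\Delta u+\beta(u_x+u_y)-|u|=f\ \text{ in }(0,1)^2,\qquad u=0\ \text{ on the boundary}.$$

Use the five-point scheme and central differences with mesh size $h$, as in [12, Example 2], keeping the factor $h^{-2}$ in $A$. The symmetric part of $A$ has the eigenvalues
$$\frac4{h^2}\Big(\sin^2\frac{i\pi h}2+\sin^2\frac{l\pi h}2\Big)\ge4(i^2+l^2),\qquad 1\le i,l<\frac1h.$$
At most $\pi t/4$ pairs of positive integers satisfy $i^2+l^2\le t$. Hence the $j$-th smallest eigenvalue is at least $16j/\pi>5j$. Since $\|Ax\|\ge x^\top Ax$ for unit vectors $x$, the min–max principle gives $\sigma_j\le1/(5j)$. Theorem 2 now yields
$$\|r^k\|\le\frac{\|r^0\|}{4^k\,k!}.$$
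This holds for every mesh, every convection strength $\beta$, every $f$ and every starting point. Eight steps always multiply the residual by less than $4\times10^{-10}$.

**Example 3.** *Let $s$ be a profile with $s_1\le1/4$, let $k\ge1$, and put $\bar s=(s_1+\dots+s_{k+1})/(k+1)$. There are $A\in\mathcal A(s)$ and $b\ne0$ for which the generalized Newton method*
$$x^{j+1}=(A-D_j)^{-1}b,\qquad D_j=\mathrm{diag}(\mathrm{sign}(x^j)),\qquad x^0=0,$$
*satisfies $\|x^k-x^*\|\ge\frac12(\bar s/3)^k\|x^*\|$.*

Index the coordinates by $0,\dots,k$. By the Schur–Horn theorem [23], there is a real symmetric matrix $C$ with eigenvalues $s_1,\dots,s_{k+1}$ and all diagonal entries equal to $\bar s$. Let $\Gamma$ be the cyclic shift taking coordinate $l$ to $l+1$, and put $A^{-1}=\Gamma C$. For a diagonal $D$ with $\|D\|\le1$,
$$G:=(A-D)^{-1}=\Gamma C^{1/2}(I-Y)^{-1}C^{1/2},\qquad Y=C^{1/2}D\Gamma C^{1/2},\qquad\|Y\|\le\tfrac14.$$
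Each column of $C^{1/2}$ has squared norm $\bar s$, and $\|(I-Y)^{-1}-I\|\le1/3$. Hence
$$|G_{il}|\le\tfrac43\bar s,\qquad G_{l+1,l}\ge\tfrac23\bar s.\tag{23}$$

Put $\eta=\bar s/3\le1/12$, $x_l^*=\eta^l$ and $b=Ax^*-x^*$. Then
$$x^*-x^{j+1}=(A-D_j)^{-1}g^j,\qquad g^j=(I-D_j)x^*\ge0.$$
We show by induction on $j\le k$ that $x^j_l>0$ for $l<j$ and that $x^j_j\le0$. This holds for $j=0$. If it holds for some $j<k$, then
$$g_l^j=0\ \ (l<j),\qquad \eta^j\le g^j_j\le2\eta^j,\qquad \sum_{l>j}g_l^j\le\tfrac2{11}\eta^j.$$
By (23), every entry of $x^*-x^{j+1}$ has modulus at most $\frac43\cdot\frac14\cdot\frac{24}{11}\eta^j<\eta^j$. So $x_l^{j+1}>0$ for $l\le j$. Entry $j+1$ is at least $(\frac23-\frac8{33})\bar s\,\eta^j>\eta^{j+1}$, so $x_{j+1}^{j+1}<0$. This completes the induction. Therefore $\|x^k-x^*\|\ge\eta^k$, while $\|x^*\|<2$.

For instance, if $s_1=1/4$, the worst-case relative error of the Newton method after $k$ steps is at least $\frac12(12(k+1))^{-k}$, however fast the profile decays. That of Algorithm 2 is $O(4^{-k}(k!)^{-a})$ for $s_j=j^{-a}/4$ with $a>1$, and $O(2^{-k(k+1)})$ for $s_j=4^{-j}$.

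## 6. Conclusions

Relaxing the alternative block form of the AVE by projectors gives a parameter-free method that uses a single factorization. Under $\|A^{-1}\|<1$, its error is controlled globally by the product of the leading singular values of $A^{-1}$. For every profile of singular value bounds, its worst-case number of steps is asymptotically optimal among deterministic methods, including those that solve Newton systems.

The lower bound uses nonsymmetric matrices whose order grows with the number of requests, and it does not cover randomized methods. The optimal rates for symmetric matrices, for randomized methods and for methods without transposed solves are not determined here. Algorithm 2 also stores $2k$ vectors, and its behavior in floating-point arithmetic remains to be studied.
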